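**Letter**

Claude

*Autonomous unpublished manuscript*

# A Sharp Masking-Noise Threshold for the Last Iterate of the Distributed Subgradient Algorithm in Economic Dispatch

Dear Editor,

This letter determines how much masking noise the distributed subgradient algorithm of Xu et al. [1] can tolerate. We measure the dual gap of the final states, in the worst case over costs, masks and time-varying networks (with at least two agents and a weight floor $\kappa\le1/4$). The common stepsizes may be any nonnegative sequence fixed in advance for a known number of rounds. For masks with a nonincreasing bound $\bar o(k)$, the gap can be driven to zero if and only if
$$\bar o(k)\sqrt{\ln k\,\ln\ln k}\to0 .$$
For nonincreasing stepsizes, the condition becomes $\bar o(k)\ln k\to0$.

In distributed economic dispatch, each generator keeps an estimate of the price. It averages this estimate with those of its neighbors and corrects it by a local subgradient [2]. To conceal the estimates, Xu et al. [1] add an arbitrary bounded mask to every shared value. They assume nonincreasing, summable mask bounds and estimate the gap of the running average for a constant stepsize. This leaves open whether summability is needed, and how much accuracy the masks must cost.

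Without masks, Doan and Beck [3] obtained the dual rate $O(\ln k/\sqrt k)$ for nonsmooth dispatch, and Lin and Liu [4] obtained $O(1/\sqrt k)$ for subgradient-push. Nedić and Bertsekas [5] gave asymptotic error bounds under deterministic errors in the subgradients. Sharp last-iterate results for centralized methods appear in [6]–[9]. In particular, under bounded stochastic subgradient noise, the best constant stepsize has error of order $1/\sqrt k$ on the line [9]. Last iterates of decentralized stochastic methods are treated in [10]. The masks in [1] differ from subgradient errors because they are not multiplied by the stepsize, so small steps do not suppress them. To our knowledge, no matching bounds were known for such masks.

Several of our tools come from earlier work. Dyadic phases counted back from the horizon appear in [7], and lower bounds with slopes inversely proportional to the remaining time appear in [6]. Repeated averaging between gradient steps is a standard device [11]. We use a variance inequality of Nedić et al. [12] and a variant of their slow network, together with the method of Nash inequalities [13].

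This letter makes two contributions. 1) We prove a lower bound for every predetermined stepsize sequence, and construct a sequence with pauses of several lengths that matches it. The match holds up to absolute constants, in all parameters, whenever the mask bound changes by at most a constant factor over the second half of the run. 2) We solve the same problem for nonincreasing stepsizes, and find that they can be worse by an unbounded factor.

**Problem formulation:** Consider the dispatch problem
$$\min_{g_i\in\Omega_i}\sum_{i=1}^m f_i(g_i),\qquad \text{s.t. }\sum_{i=1}^m g_i=D, \tag{1}$$
with continuous convex costs $f_i$ on compact intervals $\Omega_i$. Fix virtual demands $D_i$ with sum $D$, and put
$$F_i(\lambda)=\max_{g\in\Omega_i}\{\lambda(g-D_i)-f_i(g)\},\qquad F=\frac1m\sum_{i=1}^mF_i .$$
Thus $F_i=-K_i$ in the notation of [1], and the dual problem is to minimize the convex function $F$. With the sign chosen for dual ascent, the algorithm of [1] is
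$$\lambda(k+1)=W(k)\big(\lambda(k)+o(k)\big)-\alpha(k)s(k). \tag{2}$$
Here $\lambda(k)=(\lambda^i(k))_{i=1}^m$, $o(k)$ is the vector of masks, and $s_i(k)$ is an arbitrary element of $\partial F_i(\lambda^i(k))$.

*Assumption 1:* We have $|g-D_i|\le Q$ on $\Omega_i$, so every $F_i$ is $Q$-Lipschitz. Some minimizer $\lambda^*$ of $F$ satisfies $|\lambda^i(0)-\lambda^*|\le R$ for all $i$.

*Assumption 2:* The masks satisfy $|o_i(k)|\le\bar o(k)$, where $\bar o$ is nonincreasing.

*Assumption 3:* Each $W(k)$ is symmetric and stochastic. Its diagonal entries and its other nonzero entries are at least $\kappa>0$. The union of the communication graphs of any $N$ consecutive rounds is connected.

Assumptions 5–7 of [1] imply Assumption 3, and the network in our lower bounds satisfies them too. The *error* of a run with $H$ rounds is
$$\max_i F(\lambda^i(H))-F(\lambda^*).$$
For given stepsizes, take the supremum of the error over all costs, initial states, masks, networks and subgradient choices allowed above. Let $\mathcal E(H)$ be the infimum of this supremum over $\alpha(0),\dots,\alpha(H-1)\ge0$. Let $\mathcal E^\downarrow(H)$ be the infimum over nonincreasing stepsizes. The stepsizes may depend on $H,m,N,\kappa,Q,R$ and $\bar o$.

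*Remark 1:* A finite run of (2) on any convex $Q$-Lipschitz functions whose mean has a minimizer is a run for some problem (1). Take an interval with $\lambda^*$ and all states in its interior, and translate it into $(0,\infty)$. Continue each $F_i$ outside it with slopes $-Q$ and $Q$. Then set $\Omega_i=[0,2Q]$, $D_i=Q$ and $f_i(g)=\max_\lambda\{\lambda(g-Q)-F_i(\lambda)\}$. These costs are continuous, convex and increasing, and biconjugation returns $F_i$. We may therefore specify examples through the $F_i$.

**Main results:** Below, $c$ and $C$ are positive absolute constants that may change from line to line. Write $\operatorname{osc}x=\max_ix_i-\min_ix_i$ and
$$T=\frac{m^2N}{\kappa},\qquad P=R+\sum_{k=0}^{H-1}\bar o(k),\qquad \ell=\log_2\frac{4H}{T}.$$
We begin with the products of the weight matrices.

*Lemma 1:* Let Assumption 3 hold and let $t=N\lceil2048m^2/\kappa\rceil$. Every product $M$ of $t$ consecutive weight matrices satisfies $\operatorname{osc}(Mx)\le\frac14\operatorname{osc}x$ for all $x$.

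*Theorem 1:* Under Assumptions 1–3, for $H\ge T$,
$$\mathcal E(H)\le CQT\Big(\frac PH+\bar o(\lfloor H/2\rfloor)\sqrt{\ell\log_2\ell}\Big),$$
$$\mathcal E^\downarrow(H)\le CQT\Big(\frac PH+\bar o(\lfloor H/2\rfloor)\,\ell\Big).$$

*Theorem 2:* Under Assumptions 1–3, for $m\ge2$, $\kappa\le1/4$ and $H\ge T$,
$$\mathcal E(H)\ge cQT\Big(\frac PH+\bar o(H-1)\sqrt{\ell\log_2\ell}\Big),$$
$$\mathcal E^\downarrow(H)\ge cQT\Big(\frac PH+\bar o(H-1)\,\ell\Big).$$

If $\bar o(k)\to0$, then $P/H\to0$. The two theorems therefore give the condition that replaces summability.

*Corollary 1:* Fix $m\ge2$, $\kappa\le1/4$, $N$, $Q>0$, $R$ and a nonincreasing $\bar o$. As $H\to\infty$,

1) $\mathcal E(H)\to0$ if and only if $\bar o(k)\sqrt{\ln k\ln\ln k}\to0$;

2) $\mathcal E^\downarrow(H)\to0$ if and only if $\bar o(k)\ln k\to0$.

Informally, the masks push the mean price up a logarithmic barrier. The barrier belongs to agents whose estimates lag behind the mean, so they feel little of its slope. Every step renews this lag, and a pause removes it. Long pauses leave few steps for recovering from an overshoot, so the optimal sequence mixes long and short pauses.

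*Remark 2:* The constant stepsize and running average of [1] cannot achieve a worst-case gap below $2QR/(5\sqrt H)$ for $H\ge2$, even without masks. Take $Q=1$. For $F_i(x)=|x|$, the states can alternate between $0$ and $\alpha$, giving a gap of at least $\alpha/3$. For $F_i(x)=\max\{x,0\}/\sqrt H$ and initial states $R$, the gap is at least $R/\sqrt H-\alpha/2$. One of these is at least $2R/(5\sqrt H)$.

*Remark 3:* Theorem 2 concerns the final states of (2) with common, predetermined stepsizes. It does not cover adaptive or agent-dependent stepsizes, averaged outputs, or other algorithms such as distributed bisection [14]. We make no claim about the privacy that a given mask provides.

**Examples:** Let $m\ge2$, $\kappa\le1/4$ and $H\ge T$.

1) Spread a mask budget $\Phi_0$ evenly, so that $\bar o(k)=\Phi_0/H$ for $k<H$. Then
$$\mathcal E(H)\asymp\frac{QT}{H}\big(R+\Phi_0\sqrt{\ell\log_2\ell}\big),\qquad \mathcal E^\downarrow(H)\asymp\frac{QT}{H}(R+\Phi_0\ell).$$
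This bound extends to a summable sequence, as [1] requires. Up to constants, it is the worst nonincreasing bound with this budget, since all of them satisfy $\bar o(\lfloor H/2\rfloor)\le2\Phi_0/H$.

2) Let $\bar o(k)=(k+1)^{-a}$, with the other parameters fixed. For $a>1$, both errors have order $1/H$. For $0<a<1$, their orders are $H^{-a}\sqrt{\ln H\ln\ln H}$ and $H^{-a}\ln H$.

3) For $\bar o(k)=(\ln(k+3))^{-3/4}$, we have $\mathcal E(H)\to0$ while $\mathcal E^\downarrow(H)\to\infty$.

**Supplementary material:** Replacing $F_i$ by $F_i/Q$ and $\alpha$ by $Q\alpha$, we assume $Q=1$. Let $\tau(k)$ and $\bar s(k)$ be the means of the entries of $\lambda(k)$ and $s(k)$. Since $W(k)$ is doubly stochastic,
$$\tau(k+1)=\tau(k)+\frac1m\sum_io_i(k)-\alpha(k)\bar s(k). \tag{3}$$

***A. Proof of Lemma 1.*** For a probability vector $x$, let $V=\sum_i(x_i-1/m)^2$, and order its entries as $x_1\ge\dots\ge x_m$. By [12, Lemmas 3 and 4], applying $N$ consecutive matrices that satisfy Assumption 3 lowers $V$ by at least $\frac\kappa2\sum_{i<m}(x_i-x_{i+1})^2$.

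Suppose $V>0$, and put $y_i=x_i-x_m$. Then $\sum_iy_i\le1$ and $V\le\sum_iy_i^2\le y_1$. Let $j$ be the number of entries with $y_i>y_1/2$. Then $j\le2/y_1$, and the first $j$ gaps sum to at least $y_1/2$. By Cauchy–Schwarz,
$$\sum_{i<m}(x_i-x_{i+1})^2\ge y_1^3/8\ge V^3/8.$$
So $N$ rounds multiply $V$ by at most $1-\kappa V^2/16$, and hence raise $V^{-2}$ by at least $\kappa/8$. After $t$ rounds, $V\le1/(16m)$.

By symmetry of the matrices, each row of $M$ arises by applying them in reverse order to a coordinate vector. Each row is therefore within $1/4$ of the uniform vector in the 1-norm. Subtracting the midrange of $x$ shows that every entry of $Mx$ is within $\frac18\operatorname{osc}x$ of the mean of $x$. ∎

***B. Proof of Theorem 1.*** Normalize $\lambda^*=0$ and $F(0)=0$, and let $G(x)=F(\max\{x,0\})$. This function is convex, nondecreasing and 1-Lipschitz. It suffices to bound $G(\lambda^i(H))$, because reflecting the price axis handles negative states. Define
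$$\Phi(k)=\sum_{l=k}^{H-1}\bar o(l),\qquad d(k)=\operatorname{osc}\lambda(k)+\Phi(k)\qquad(0\le k\le H).$$
Treat the initialization as round $-1$, with $\bar o(-1)=R$, $\alpha(-1)=0$ and $d(-1)=P$.

*Lemma 2:* Let $k_0$ be the last round with $\alpha(k_0)\bar s(k_0)<0$, or $-1$ if there is none. Let $I_1,\dots,I_\nu$, with $\nu\ge0$, be sets of rounds after $k_0$, each entirely preceding the next. Suppose that
$$A_j=\sum_{k\in I_j}\alpha(k)>0,\qquad d_j\ge\max_{k\in I_j}d(k),\qquad d_0\ge d(k_0)+\alpha(k_0).$$
Then, for every $i$,
$$G(\lambda^i(H))\le\sum_{j=1}^\nu\frac{d_{j-1}^2}{4A_j}+d_\nu+d(H). \tag{4}$$

*Proof:* Put $y(k)=\tau(k)+\Phi(k)$. By (3), $y(k+1)\le y(k)-\alpha(k)\bar s(k)$, so $y$ is nonincreasing from time $k_0+1$ on.

If all states at time $k$ are at least $z>0$, monotonicity of the subgradients gives $\bar s(k)\ge F'_-(z)\ge0$, where $F'_-$ is the left derivative. Hence, if $k_0\ge0$, some state at time $k_0$ is nonpositive. It follows that $y_0:=y(k_0+1)\le d_0$. This also holds when $k_0=-1$.

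For $j\ge1$, let $y_j=y(1+\max I_j)$. For $j\ge0$, let $z_j=y_j-d_j$ and $\gamma_j=G'_-(z_j)\ge0$. At a round $k\in I_j$, every state is at least $y(k)-d(k)\ge z_j$. Thus $\alpha(k)\bar s(k)\ge\alpha(k)\gamma_j$. (If $z_j\le0$, this holds because $\gamma_j=0$ and $k>k_0$.) Consequently $y_j\le y_{j-1}-A_j\gamma_j$, and convexity gives
$$G(z_j)-G(z_{j-1})\le\gamma_j(z_j-z_{j-1})\le\gamma_j(d_{j-1}-A_j\gamma_j)\le\frac{d_{j-1}^2}{4A_j}.$$
Sum over $j$, and use $G(z_0)=0$ and $\lambda^i(H)\le z_\nu+d_\nu+d(H)$. ∎

*Epochs.* Let $U=12t$, so $T\le U\le CT$. Zero stepsizes give error at most $P$, which settles the cases $H<2U$ and $P=0$. Otherwise, define $L$ by $2^{L-1}U\le H<2^LU$. Then $2\le L\le\ell$.

Let $E_0$ consist of the last $U$ rounds. For $1\le n\le L$, let $E_n$ consist of the rounds $k\ge-1$ with $2^{n-1}U<H-k\le2^nU$. Round $-1$ lies in $E_L$. For $n<L$, the epoch $E_n$ has at least $2^{n-1}U=6\cdot2^nt$ rounds. Put
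$$\omega=\bar o(\lfloor H/2\rfloor),\qquad a_n=2^nU\omega+4^{n+1-L}P .$$
Then $a_n\le a_{n+1}\le4a_n$. The sum of $\bar o$ over $E_0\cup\dots\cup E_n$ is at most $a_n$: the first term suffices for $n\le L-2$, and the second for $n\ge L-1$.

Fix $k\ge0$ in $E_n$, or $k=H$ and $n=0$. Let $Y_p$ be the set of rounds $l$ with $-1\le l<k$ and $\lfloor(k-1-l)/t\rfloor=p$. Unrolling (2) and applying Lemma 1 gives
$$\operatorname{osc}\lambda(k)\le2\sum_{p\ge0}4^{-p}\sum_{l\in Y_p}\big(\bar o(l)+\alpha(l)\big).$$
If $Y_p$ meets $E_j$, then
$$2^{j-n}\le2(p+1). \tag{5}$$
This is clear for $j\le n+1$. For larger $j$, all of $E_{j-1}$ lies between $E_j$ and $k$, so $p\ge2^j$. By (5), the mask bounds in $Y_p$ sum to at most $4(p+1)^2a_n$. Therefore
$$d(k)\le Ca_n+2\sum_{p\ge0}4^{-p}\sum_{l\in Y_p}\alpha(l). \tag{6}$$

*Nonincreasing stepsizes.* Set $\alpha(k)=a_n/U$ for $k\ge0$ in $E_n$. By (5) and (6), $d(k)+\alpha(k)\le Ca_n$ on $E_n$, and $d(H)\le Ca_0$. If $k_0\in E_n$, apply Lemma 2 to the sets $E_{n-1},\dots,E_0$. The steps in $E_j$ sum to at least $2^{j-1}a_j$, so the error is at most
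$$C\sum_{j=0}^{L}2^{-j}a_j\le C\big(LU\omega+2^{-L}P\big).$$
Since $2^{-L}<U/H$, this proves the bound on $\mathcal E^\downarrow(H)$.

*Stepsizes with pauses.* Define
$$r^*=\big\lceil\tfrac12\log_2(\ell\log_2\ell)\big\rceil,\qquad r_n=\min\{n+1,\;L+1-n,\;r^*\},$$
$$\theta=2^{r^*}U\omega+2^{3-L}P .$$
These choices give $a_n\le2^{n-r_n}\theta$ and $|r_{n+1}-r_n|\le1$.

An *$r$-pulse* in $E_n$ consists of $rt$ consecutive rounds. Its last round has stepsize $2^n\theta$, and its other rounds have stepsize zero. In each $E_n$ with $n<L$, place the following in order:

1) for $r=1,\dots,r_n$, a phase $(n,r)$ made of $2^{n+1-r}$ successive $r$-pulses;

2) a closing phase made of $\lceil2^n/r_n\rceil$ successive $r_n$-pulses.

They fit, since they use at most $(4\cdot2^n+2^n+r_n)t\le6\cdot2^nt$ rounds. All remaining stepsizes are zero.

Each $Y_p$ contains at most one nonzero step, whose size is at most $2(p+1)2^n\theta$ by (5). Thus (6) gives $d(k)+\alpha(k)\le C2^n\theta$ on $E_n$, and $d(H)\le C\theta$. If $k$ is the last round of an $r$-pulse in $E_n$, then $Y_p$ has no nonzero step for $p<r-1$. As $r\le r_n$ and $(p+1)4^{-p}\le2^{-p}$, such a round satisfies
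$$d(k)\le C2^{n-r}\theta . \tag{7}$$

If $k_0\in E_0$, Lemma 2 with $\nu=0$ bounds the error by $C\theta$. Otherwise $k_0\in E_{n+1}$ for some $n\ge0$. Apply Lemma 2 to the phases $(n,1),\dots,(n,r_n)$, followed by the closing phases of $E_{n-1},\dots,E_0$. In each phase, keep only the rounds with nonzero steps. By (7), the terms of (4) are bounded as follows.

- The steps of phase $(n,r)$ sum to $2^{2n+1-r}\theta$, and the preceding bound on $d$ is $C2^{n-r}\theta$. Its term is at most $C2^{-r}\theta$.
- The steps of the closing phase of $E_j$ sum to at least $4^j\theta/r_j$, and the preceding bound on $d$ is $C2^{j-r_j}\theta$. Its term is at most $Cr_j4^{-r_j}\theta$.
- The last two terms are at most $C\theta$.

Since $L\le\ell$, $r^*\le2\log_2\ell$ and $4^{r^*}\ge\ell\log_2\ell$,
$$\sum_{j<L}r_j4^{-r_j}\le2\sum_{r\ge1}r4^{-r}+Lr^*4^{-r^*}\le C .$$
The error is therefore at most $C\theta\le CT\big(\omega\sqrt{\ell\log_2\ell}+P/H\big)$. ∎

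***C. Proof of Theorem 2.*** Fix any stepsizes, and let $\varepsilon$ be their worst-case error. By convexity, every admissible run satisfies $F(\tau(H))-F(\lambda^*)\le\varepsilon$.

*The network.* Let $W=I-\kappa\mathcal L$, where $\mathcal L$ is the Laplacian of the path on $m$ vertices. Use $W(k)=W$ when $N$ divides $k$, and $W(k)=I$ otherwise. For $0\le j<m$, the matrix $W$ has the eigenvector with entries $\cos(\pi j(i-\frac12)/m)$ and the eigenvalue
$$\sigma_j=1-4\kappa\sin^2\frac{\pi j}{2m}\in[0,1].$$
Write $v$ and $\sigma\ge1/2$ for the eigenvector and eigenvalue with $j=1$. Then $\sum_iv_i=0$. The set $B=\{i:v_i\ge1/2\}$ has $\lfloor m/3+1/2\rfloor\ge m/4$ elements.

Let $n(l,k)$ count the multiples of $N$ strictly between $l$ and $k$. Define
$$u(k)=\sum_{l=0}^{k-1}\sigma^{n(l,k)}\alpha(l),\qquad b=N\Big\lfloor\frac1{2(1-\sigma)}\Big\rfloor .$$
Since $4\kappa/m^2\le1-\sigma\le\pi^2\kappa/m^2$, we have $T/40\le b\le T/8$. Bernoulli's inequality gives $\sigma^{b/N}\ge1/2$. Hence, for every integer $q\ge1$,
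$$u(k)\ge2^{-q}\sum_{l=\max\{0,k-qb\}}^{k-1}\alpha(l). \tag{8}$$

*Lemma 3:* Suppose that all agents have the same initial state and the same masks, and that $s_i(k)=v_i/2+h_i(k)$ with $|h_i(k)|\le1/24$. Then $\lambda^i(k)\le\tau(k)-u(k)/8$ for all $i\in B$ and all $k$.

*Proof:* Put $\phi=\pi/(2m)$. For $1\le j<m$,
$$\sin^2(j\phi)-\sin^2((j-1)\phi)=\sin((2j-1)\phi)\sin\phi\ge\sin^2\phi.$$
Thus $\sigma_j\le1-j(1-\sigma)\le\sigma^j$.

Let $\Pi=\frac1m\mathbf 1\mathbf 1^T$. By the spectral expansion and Cauchy–Schwarz, each row of $W^n-\Pi$ has 1-norm at most $(2\sum_{j=1}^{m-1}\sigma^{2jn})^{1/2}$. This norm is also at most $2$. Use the first bound when $\sigma^n\le2/3$ and the second otherwise. In both cases, the norm is at most $3\sigma^n$. Finally,
$$\lambda(k)-\tau(k)\mathbf 1=-\sum_{l=0}^{k-1}\alpha(l)\big(W^{n(l,k)}-\Pi\big)s(l),$$
and the $i$-th entry of this vector is at most $-v_iu(k)/2+3u(k)/24$. ∎

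Let *block $j$* consist of the rounds $k\ge0$ with $(j-1)b<H-k\le jb$, for $1\le j\le J=\lceil H/b\rceil$. We first show that accuracy limits the size of the steps.

*Lemma 4:* The steps in block $j$ sum to at most $C_1\varepsilon j$, where $C_1$ is an absolute constant.

*Proof:* Both examples in this proof have zero masks and start at the minimizer $0$.

First take $F_i(x)=\max\{\gamma x,-x\}$ with $0<\gamma\le1$. Select the subgradient $0$ before round $k$, and $-1$ in round $k$. Then $\tau(H)\ge\alpha(k)-\gamma\sum_{l>k}\alpha(l)$, so
$$\alpha(k)\le\frac\varepsilon\gamma+\gamma\sum_{l>k}\alpha(l)\qquad(0<\gamma\le1). \tag{9}$$

Now let $k_1$ be the first round of block $j$, and set
$$\gamma=\frac1{802j},\qquad S=\sum_{l\ge k_1}\alpha(l),\qquad\Delta=\frac\varepsilon\gamma+\gamma S .$$
Take $F_i(x)=(v_i/2+\gamma)x+\frac1{24}\max\{-x,0\}$. Since $F(x)\ge\gamma x$, we have $\tau(H)\le\varepsilon/\gamma$. Since $\bar s(k)\le\gamma$ in every round, it follows that $\tau(k)\le\Delta$ for $k\ge k_1$.

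Call round $k$ *active* if $\tau(k)<u(k)/8$. By Lemma 3, all agents of $B$ then have negative states, so $\bar s(k)\le\gamma-1/96$.

Let $k_2$ be the last round with $k_2\le k_1$ and $\tau(k_2)\ge0$. Let $A$ be the sum of the steps in active rounds from $k_2$ on. All rounds in $(k_2,k_1]$ are active, so $\sum_{l>k_2}\alpha(l)\le A+S$. Applying (9) with parameter $1$ gives $\alpha(k_2)\le\varepsilon+A+S$. Therefore
$$\frac\varepsilon\gamma\ge\tau(H)\ge\frac A{96}-\gamma(\varepsilon+2A+2S).$$
As $2\gamma\le1/192$, this yields $A\le384\Delta$.

Consider any of the blocks $1,\dots,j$, and let $k$ be its last inactive round, if it has one. Then $u(k)\le8\Delta$, so by (8) the earlier steps of the block sum to at most $16\Delta$. By (9), $\alpha(k)\le\Delta$. The later rounds of the block are active. In all cases, the steps of the block sum to at most $401\Delta$.

Summing over the $j$ blocks gives $\gamma S\le\Delta/2$. Hence $\Delta\le2\varepsilon/\gamma=1604\,\varepsilon j$. ∎

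Now take $F_i(x)=\max\{x,0\}/J$, initial states $R$ and masks $\bar o(k)$. By Lemma 4, all steps together sum to at most $C_1\varepsilon J^2$. Thus $\varepsilon\ge\tau(H)/J\ge P/J-C_1\varepsilon$, and
$$\varepsilon\ge cTP/H. \tag{10}$$

It remains to prove the logarithmic terms. From now on, let $\omega=\bar o(H-1)$, which we may assume is positive. Since $P\ge H\omega$, (10) proves the theorem when $H/b$ is below any fixed absolute constant. We therefore assume that $H/b$ is large, and set
$$J_0=\big\lceil\sqrt{H/b}\,\big\rceil,\qquad H_0=J_0b,\qquad \delta(k)=\max\{\omega(H-k)+u(k)/8,\ \omega H_0\}.$$
Then $12b\le H_0\le H/2$ and $\ln(H/(2H_0))\ge c\ell$.

*Lemma 5:* Suppose that $\rho\ge1$ satisfies
$$\sum_{l\ge k,\ l>H/2}\frac{\alpha(l)}{\delta(l)}\le\frac\rho b\max\{H-k,H_0\}\qquad(0\le k<H). \tag{11}$$
Then $\varepsilon\ge c\,\omega b\ell/\rho$.

*Proof:* Put $\beta=\omega b/(4\rho)$ and
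$$\psi(z)=\beta\max\Big\{\frac1{\max\{z,\omega H_0/2\}}-\frac4{\omega H},\ 0\Big\}.$$
This function is continuous and nonincreasing, with values in $[0,1/24]$. It is constant for $z\le\omega H_0/2$ and vanishes for $z\ge\omega H/4$. Moreover,
$$\int_0^\infty\psi(z)\,dz=\beta\ln\frac H{2H_0}.$$
We have $\psi(\delta(l)/2)\le2\beta/\delta(l)$ for all $l$, and $\psi(\delta(l)/2)=0$ for $l\le H/2$. Thus (11) gives
$$\mu(k):=\sum_{l\ge k}\alpha(l)\psi(\delta(l)/2)\le\frac\omega2\max\{H-k,H_0\}\le\frac{\delta(k)}2 . \tag{12}$$

For a parameter $X$, run the recursion (2) from $\lambda(0)=0$, with all masks equal to $\omega$ and with
$$s_i(k)=\frac{v_i}2+\mathbf 1_{\{i\in B\}}\min\big\{\psi(X-\lambda^i(k)),\ \psi(\delta(k)/2)\big\}. \tag{13}$$
The numbers $\delta(k)$ do not depend on $X$, and $\tau(H)$ is a continuous function of $X$. By (3) and (12), its values lie in $[\omega H/2,\omega H]$. The intermediate value theorem gives an $X$ in this interval with $\tau(H)=X$. Fix this $X$.

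We claim that, for $i\in B$, the minimum in (13) always equals its first entry. By (3), $\tau(k)\le X-\omega(H-k)+\mu(k)$. Lemma 3 then gives
$$X-\lambda^i(k)\ge\omega(H-k)+u(k)/8-\mu(k).$$
If $\delta(k)>\omega H_0$, the right side is at least $\delta(k)/2$ by (12), and the claim follows from the monotonicity of $\psi$. If $\delta(k)=\omega H_0$, then $\psi(\delta(k)/2)$ is the maximum of $\psi$, and the claim holds again.

We have therefore constructed a run of the algorithm for convex 1-Lipschitz functions with derivatives
$$F_i'(x)=v_i/2+\mathbf 1_{\{i\in B\}}\psi(X-x).$$
Their mean has derivative $\frac{|B|}m\psi(X-x)$, which vanishes at $0$. So the run starts at a minimizer and is admissible. It gives
$$\varepsilon\ge F(X)-F(0)\ge\frac\beta4\ln\frac H{2H_0}\ge\frac{c\,\omega b\ell}\rho .\qquad∎$$

*Nonincreasing stepsizes.* For $l>H/2$, (8) gives $u(l)\ge b\alpha(l)/2$. Hence $\alpha(l)/\delta(l)\le16/b$, and (11) holds with $\rho=16$. Lemma 5 gives $\varepsilon\ge cT\omega\ell$. Together with (10), this proves the bound on $\mathcal E^\downarrow(H)$.

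*Arbitrary stepsizes.* Let $\Lambda=\sqrt{\ell\log_2\ell}$ and $q=\lfloor\frac12\log_2\Lambda\rfloor$. Since $H/b$ is large, $1\le q\le J_0$ and $q\ge c\log_2\ell$. We must show that $\varepsilon\ge c\,\omega b\Lambda$, so we may assume $C_1\varepsilon\le\omega b\Lambda$. By Lemma 4, the steps in block $j$ then sum to at most $\Lambda\omega bj$.

For $n\ge0$, form a group from those blocks $nq+1,\dots,nq+q$ that exist, and put $Z=\omega b\max\{nq,J_0\}$. Throughout this group, $\delta(l)\ge Z$, and the steps of each block sum to at most $2\Lambda Z$. Divide its rounds into two classes.

- Take the rounds for which the earlier steps of the group sum to at most $\Lambda Z$. Their own steps sum to at most $3\Lambda Z$, so they contribute at most $3\Lambda$ to $\sum_l\alpha(l)/\delta(l)$.
- Every other round has $\delta(l)\ge u(l)/8\ge2^{-q}\Lambda Z/8$ by (8). The steps of these rounds sum to at most $2q\Lambda Z$, so they contribute at most $16q2^q\le16\Lambda$.

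Each group thus contributes at most $19\Lambda$. Since $qb\le H_0$, the rounds $l\ge k$ meet at most $2\max\{H-k,H_0\}/(qb)$ groups. So (11) holds with $\rho=38\Lambda/q\ge1$, and Lemma 5 gives
$$\varepsilon\ge c\,\omega b\,\frac{q\ell}\Lambda\ge cT\omega\sqrt{\ell\log_2\ell}.$$
Together with (10), this proves the bound on $\mathcal E(H)$. ∎
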